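\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\x{\mathbf{x}}
\def\M{\mathbf{M}}
\def\Q{\mathbf{Q}}
\def\cO{\mathcal{O}}
\def\cI{\mathcal{I}}
\def\cZ{\mathcal{Z}}
\def\cE{\mathcal{E}}
\def\ev{\mathrm{ev}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Res}{Res}

\title{Rank gaps for pseudo-moment matrices\\ and exactness of semidefinite relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the semidefinite relaxation for minimizing a polynomial of degree $2n\geq6$. It is known to be exact when an optimal moment matrix has rank at most $3n-3$, and this fails at rank $3n-2$. We show that $[1,3n-3]$ is only the first of about $\sqrt n$ windows. If the leading form is positive definite, then in any number of variables every rank in $[3n-1,4n-7]$, $[4n-1,5n-13],\ldots$ also certifies exactness. The same holds with equality constraints of degree at most $n$, under a condition at infinity. We determine all ranks that certify exactness for this class of problems, and all ranks of extreme rays of the pseudo-moment cone, in two settings: two variables with $n\geq3$, and an unrestricted number of variables with $n\geq8$. The main step is that a psd moment matrix of rank below about $n^2/4$, whose kernel has no real projective zero, is carried by a real curve whose degree and genus control the rank.
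\end{abstract}

\section{Introduction}

Fix $n\geq3$. We study the polynomial optimization problem
\begin{equation}\label{pop}
\mathbf{P}:\quad f^*=\inf\,\{\,f(\x):\ \x\in\R^d,\ g_1(\x)=\cdots=g_m(\x)=0\,\},
\end{equation}
where $\deg f\leq2n$ and $\deg g_j\leq n$. The unconstrained case $m=0$ is included. Step $n$ of the Moment-SOS hierarchy \cite{Las01} optimizes over linear functionals $\phi$ on polynomials of degree at most $2n$:
\[
\Q_n:\quad \rho_n=\inf\,\{\,\phi(f):\ \phi(1)=1,\ \M_n(\phi)\succeq0,\ \phi(g_jq)=0\text{ whenever }\deg(g_jq)\leq2n\,\}.
\]
Here $\M_n(\phi)$ is the moment matrix. One has $\rho_n\leq f^*$, and $\Q_n$ is \emph{exact} if equality holds. We ask for which integers $r$ an optimal moment matrix of rank $r$ forces exactness.

\paragraph{On rank conditions.}
The flatness test of Curto and Fialkow \cite{CF} compares the ranks of two moment matrices. Blekherman \cite{Ble15} found a test involving only one: after homogenization, a positive semidefinite (psd) moment matrix of rank at most $3n-3$ comes from an atomic measure. Lasserre \cite{Las25} deduced that this rank bound makes the unconstrained relaxation exact. He also obtained the bound $n-v+1$ for inequality constraints of degree at most $2v$.

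Blekherman's bound cannot be raised, because the cone of psd moment matrices has extreme rays of rank $3n-2$. For $d=2$, Blekherman and Sinn \cite{BS} showed that the largest rank of an extreme ray is $\binom{n+2}{2}-4$ when $n\geq4$, and they analysed small degrees in detail. The first rank above one has been studied on other varieties under the name Hankel index \cite{BSV}. See \cite{Biq} for ranks of extreme rays on Segre varieties, and \cite{KY} for the faces that contain generic atomic measures. To our knowledge, the ranks that occur above $3n-2$ had not been determined for general $n$, even for $d=2$.

\paragraph{Contribution.}
View the kernel of $\M_n(\phi)$ as a space of forms of degree $n$ in $d+1$ variables. Call $\phi\neq0$ \emph{zero-free} if $\M_n(\phi)\succeq0$ and these forms have no common zero in $\PP^d(\R)$. Let $\cZ_{n,d}$ be the set of ranks of zero-free functionals. Let $\cE_{n,d}\subset\cZ_{n,d}$ be the set of ranks $r\geq2$ of extreme rays of the cone $\{\phi:\M_n(\phi)\succeq0\}$. Put $\cZ_n=\bigcup_d\cZ_{n,d}$ and $\cE_n=\bigcup_d\cE_{n,d}$. Intervals are intervals of integers, possibly empty, and
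\[
\gamma_\delta:=\frac{(\delta-1)(\delta-2)}2,\qquad r_n:=\Big\lfloor\frac{(n+3)^2}4\Big\rfloor-2,\qquad N:=\binom{n+2}2 .
\]
Our first result places no restriction on the number of variables.

\begin{theorem}\label{th-all}
Let $n\geq3$.

(i) An integer $r<r_n$ lies in $\cZ_n$ if and only if $r=\delta n-e$ with $3\leq\delta\leq(n+1)/2$ and
\[
e\in[2,\,2\gamma_{\delta-2}+2]\cup[\gamma_\delta+1,\,2\gamma_\delta].
\]

(ii) An integer $r<r_n$ lies in $\cE_n$ if and only if $r=\delta n-e$ with $3\leq\delta\leq(n+1)/2$ and
\[
e\in\{2\}\cup[4,\,2\gamma_{\delta-2}+2]\cup[\gamma_\delta+2,\,2\gamma_\delta].
\]

(iii) If $n\geq8$, every integer $r\geq r_n$ lies in $\cE_n$, hence in $\cZ_n$.
\end{theorem}

The second treats two variables, that is, ternary forms.

\begin{theorem}\label{th-plane}
For every $n\geq3$,
\begin{align*}
\cZ_{n,2}&=\bigcup_{3\leq\delta\leq(n+1)/2}[\delta n-2\gamma_\delta,\ \delta n-\gamma_\delta-1]\ \cup\ [r_n,\,N-3],\\
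\cE_{n,2}&=\{3n-2\}\ \cup\bigcup_{4\leq\delta\leq(n+1)/2}[\delta n-2\gamma_\delta,\ \delta n-\gamma_\delta-2]\ \cup\ [r_n,\,N-4].
\end{align*}
\end{theorem}

The third turns these lists into rank conditions. It uses the following assumption.
\begin{itemize}
\item[(A)] The degree-$2n$ part of $f$ and the leading forms of $g_1,\ldots,g_m$ have no common zero in $\R^d\setminus\{0\}$.
\end{itemize}
For instance, (A) holds if the degree-$2n$ part of $f$ is positive definite, or if one constraint is $\|\x\|^2=1$.

\begin{theorem}\label{th-opt}
(i) Assume (A). If $\Q_n$ has an optimal solution $\phi$ with $r:=\rank\M_n(\phi)\notin\cZ_{n,d}$, then $\rho_n=f^*$. Moreover the kernel of $\M_n(\phi)$ has a zero in $\R^d$, and every such zero is a global minimizer. For every $d$, this applies whenever
\begin{equation}\label{windows}
\delta n-1\ \leq\ r\ \leq\ (\delta+1)n-\delta(\delta-1)-1\qquad\text{for some integer }\delta\geq3 .
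\end{equation}

(ii) If $r\in\cZ_{n,d}$, there is an unconstrained problem in $d$ variables satisfying (A) for which $\rho_n<f^*$ and $\Q_n$ has an optimal solution of rank $r$.
\end{theorem}

\begin{remark}
The ranks that certify exactness therefore do not form an interval. The window \eqref{windows} is nonempty exactly when $\delta(\delta-1)\leq n$. Together the windows contain on the order of $n^{3/2}$ ranks, against the $3n-3$ ranks covered by Blekherman's condition.
\end{remark}

\section{Notation, definitions and preliminary results}

\paragraph{Homogenization.}
Let $R=\R[x_0,\ldots,x_d]$ and let $R_j$ be the space of forms of degree $j$. We regard $\phi$ as a functional on $R_{2n}$, so $\M_n(\phi)$ is the matrix of $(u,w)\mapsto\phi(uw)$ on $R_n$. We apply the words psd, rank and kernel to $\phi$ itself. Points of $\PP^d$ come with fixed representatives, and $\ev_z$ is evaluation at $z$. The saturated ideal of a subscheme $Y\subset\PP^d$ is $\cI(Y)$.

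\paragraph{The ideal of a functional.}
Let $\phi\neq0$ be psd. Put $I_j=\{u\in R_j:\phi(uR_{2n-j})=0\}$ for $j\leq2n$ and $I_j=R_j$ for $j>2n$. Then $I$ is an ideal and $I_n$ is the kernel. Write $A=R/I$ and $\Delta_j=\dim A_j-\dim A_{j-1}$, so that $\rank\phi=\Delta_0+\cdots+\Delta_n$. We use four elementary facts.
\begin{itemize}
\item[(F1)] If a functional $\psi$ vanishes on $I_nR_n$, then $\phi\pm\varepsilon\psi$ is psd for small $\varepsilon$. Conversely, every psd summand of $\phi$ vanishes on $I_nR_n$. So $\phi$ is extreme if and only if every such $\psi$ is a multiple of $\phi$. Taking $\psi=\ev_z$ gives $\cE_{n,d}\subset\cZ_{n,d}$.
\item[(F2)] For $j\leq n$, a form $u\in R_j$ lies in $I$ if and only if $\phi(u^2q^2)=0$ for all $q\in R_{n-j}$. Hence if $u_i\in R_j$ and $\sum u_i^2\in I$, then every $u_i\in I$.
\item[(F3)] If $z$ is a nonreal point and $j\geq1$, then $q(z)$ takes every complex value as $q$ ranges over $R_j$. So $\mathrm{Re}(c\,q(z)^2)\geq0$ for all $q\in R_j$ only if $c=0$.
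\item[(F4)] If $\phi$ vanishes on $\cI(Z)_{2n}$, where $Z$ is a finite real scheme without real points, then $\rank\phi\leq\frac12\deg Z$. Indeed $\phi$ extends to a functional $\lambda$ on the algebra of $Z$. That algebra contains a square root of $-1$, so the form $\lambda(u^2)$ has equally many positive and negative eigenvalues.
\end{itemize}

\paragraph{Hilbert functions.}
Let $J$ be a homogeneous ideal with $\dim(R/J)_k=\delta\leq k$. Macaulay's theorem gives $\dim(R/J)_{k+1}\leq\delta$. If equality holds and $J$ is generated in degrees $\leq k$, Gotzmann's persistence theorem says that $J$ is $k$-regular and $\dim(R/J)_j=\delta$ for all $j\geq k$; see \cite[\S3]{Green}.

We also use this consequence of the Bayer--Stillman criterion \cite[Theorem 1.10]{BaSt}. If $J$ is generated in degrees $\leq k$, $\ell$ is a linear form with $(J:\ell)_k=J_k$, and $J+(\ell)$ is $k$-regular, then $J$ is $k$-regular.

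\medskip
The next three lemmas extract algebraic information from positivity.

\begin{lemma}\label{lem-wlp}
For a general real linear form $\ell$ and $j\leq n-1$, multiplication by $\ell$ is injective from $A_j$ to $A_{j+1}$. Hence $\Delta_j=\dim(A/\ell A)_j$ for $j\leq n$.
\end{lemma}
\begin{proof}
Near a general $\ell$ the kernel has constant dimension. Each element $u$ of it therefore extends to a smooth family $u(\ell)$ with $\ell\,u(\ell)=0$. Differentiating in a direction $y\in R_1$ gives $yu+\ell u'=0$. Multiplying by $yu$ gives $(yu)^2=0$, so $yu=0$ by (F2). As $y$ is arbitrary, $u=0$ by the definition of $I$.
\end{proof}

\begin{lemma}\label{lem-top}
If $\phi$ is zero-free then $\Delta_n\geq1$, and $\Delta_n=1$ implies $\Delta_{n-1}\geq3$.
\end{lemma}
\begin{proof}
Choose coordinates with $\ell=x_0$. Give $A_n$ the inner product $\phi(uw)$, and let $V=x_0A_{n-1}$ and $V'=x_0^2A_{n-2}$. By Lemma \ref{lem-wlp}, $X_i(x_0u)=x_iu$ defines maps $X_1,\ldots,X_d:V\to A_n$. For $a,b\in V$,
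\begin{equation}\label{sym}
\langle X_ia,b\rangle=\langle a,X_ib\rangle,\qquad\langle X_ia,X_jb\rangle=\langle X_ja,X_ib\rangle .
\end{equation}
The $X_i$ cannot extend to commuting symmetric operators on $A_n$. Otherwise a common eigenvector $v$, with eigenvalues $\xi\in\R^d$, would satisfy $\langle v,w\rangle=w(1,\xi)\langle v,x_0^n\rangle$ for all $w\in R_n$. Then $\langle v,x_0^n\rangle\neq0$, and $(1,\xi)$ would be a zero of $I_n$. By \eqref{sym}, this rules out $\Delta_n=0$.

Suppose $\Delta_n=1$ and $\Delta_{n-1}\leq2$. Let $p$ be a unit vector orthogonal to $V$, and let $U$ be the orthogonal complement of $V'$ in $V$, so $\dim U\leq2$. The symmetric extensions of $X_i$ are given by $X_ip=c_i+b_ip$. Here $b_i\in\R$ is free, and $c_i\in U$ is determined by $\langle c_i,x_0u\rangle=\phi(p\,x_iu)$.

If the $c_i$ span at most a line, the nonzero functional $w\mapsto\phi(pw)$ on $R_n$ kills the multiples of $d$ independent linear forms, one of which is $x_0$. It is then a multiple of evaluation at a real point. Since it kills $I_n$, this is a contradiction. So we may assume that $c_1,c_2$ is a basis of $U$.

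By \eqref{sym}, the compression of $[X_i,X_j]$ to $V$ vanishes. Also $[X_i,X_j]$ kills $V'$. Hence $[X_i,X_j]=\omega_{ij}p^T-p\,\omega_{ij}^T$ with $\omega_{ij}\in U$. Adding $\beta_i$ to each $b_i$ adds $\beta_jc_i-\beta_ic_j$ to $\omega_{ij}$. Compressing the Jacobi identity to $V$ gives
\begin{equation}\label{jacobi}
c_i\,\omega_{jl}+c_j\,\omega_{li}+c_l\,\omega_{ij}=0\qquad\text{in }\mathrm{Sym}^2U .
\end{equation}
Choose $b_1,b_2$ so that $\omega_{12}=0$. For $l\geq3$, \eqref{jacobi} gives $c_1\omega_{2l}=c_2\omega_{1l}$. Thus $(\omega_{1l},\omega_{2l})$ is a multiple of $(c_1,c_2)$, and a choice of $b_l$ makes it zero. Now \eqref{jacobi} with $i=1$ gives $\omega_{jl}=0$ for all $j,l$. The extensions commute, a contradiction.
\end{proof}

\begin{lemma}\label{lem-hilbert}
Let $R'\subset R$ be generated by three independent linear forms. Let $\Phi\neq0$ be a form of least degree in $I\cap R'$, and suppose $\deg\Phi\leq n$. Then $\Phi$ is squarefree, and each of its real irreducible factors changes sign.
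\end{lemma}
\begin{proof}
Otherwise $\Phi=F\Phi'$ with $F$ nonconstant and nonnegative. Hilbert \cite{Hil} proved that a nonnegative ternary form $F$ is a sum of squares if $\deg F\leq4$, and that otherwise $qF$ is a sum of squares for some $q\neq0$ of degree $\deg F-4$. In both cases $qF=\sum u_i^2$ for some $q$, with $u_i\neq0$ and $\deg u_i<\deg F$. Then $\sum(u_i\Phi')^2=q\Phi'\Phi\in I$. By (F2), $u_i\Phi'\in I$, which contradicts minimality.
\end{proof}

\section{Main result}

The gaps come from the following structure theorem.

\begin{theorem}\label{th-curve}
Let $\phi$ be zero-free of rank $r<r_n$. Then $\phi$ vanishes on $\cI(C)_{2n}$ for a reduced real curve $C\subset\PP^d$ of degree at most $(n+1)/2$, whose real points are Zariski dense, with the following property. The functional $\phi$ is a sum of zero-free functionals, one on each connected component of $C$, whose ranks add up to $r$. If a component has degree $\delta$ and arithmetic genus $\gamma$, then its functional has rank $\delta n-e$, where:
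\begin{itemize}
\item[(a)] $\gamma+1\leq e\leq2\gamma$, and in particular $\gamma\geq1$;
\item[(b)] either the component is planar, $\delta\geq3$ and $\gamma=\gamma_\delta$, or $\delta\geq4$ and $\gamma\leq\gamma_{\delta-2}+1$;
\item[(c)] if $\phi$ is extreme, then $C$ is connected, and $\gamma=1$ or $e\geq\gamma+2$.
\end{itemize}
\end{theorem}

The matching existence statement is as follows.

\begin{prop}\label{prop-exist}
(i) Let $3\leq\delta\leq(n+3)/2$ and $e\in[\gamma_\delta+1,2\gamma_\delta]$. Then $\delta n-e\in\cZ_{n,2}$. If $\delta=3$ or $e\geq\gamma_\delta+2$, then $\delta n-e\in\cE_{n,2}$. Also $[r_n,N-4]\subset\cE_{n,2}$ and $N-3\in\cZ_{n,2}$.

(ii) Let $4\leq\delta\leq(n+1)/2$ and $e\in[2,2\gamma_{\delta-2}+2]$. Then $\delta n-e\in\cZ_n$. If $e\neq3$, then $\delta n-e\in\cE_n$.

(iii) If $n\geq8$ and $r\geq r_n$, then $r\in\cE_n$.
\end{prop}

\subsection*{Brief sketch of the proofs}
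Full proofs are in Appendices \ref{app-curve} and \ref{app-exist}. A rank below $r_n$ forces $\Delta_k=\Delta_{k+1}\leq k$ for some $k$, and Gotzmann's theorem then produces a curve. This use of maximal growth goes back to Bigatti, Geramita and Migliore \cite{BGM} for finite sets of points. Positivity makes the curve reduced and real. We then write the functional as a sum of residues, which brings in the genus.

For existence we use point evaluations with one negative weight, as Blekherman \cite{Ble12} did. We choose the points in suitable linear systems on plane curves and then attach rational curves. The numbers $\delta n-2\gamma_\delta+2=\delta(n+3-\delta)$ also occur in the theory of planar point sets of Ellia and Peskine \cite{EP}.

\begin{proof}[Proof of Theorem \ref{th-all}]
Proposition \ref{prop-exist} gives (iii) and the ``if'' parts. For the converses, apply Theorem \ref{th-curve}. If $C$ is connected, (a) and (b) give the range in (i), and (c) narrows it to the range in (ii).

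Otherwise the components have degrees $\delta_i\geq3$ with sum $\delta$. Then $r=\delta n-e$ with $2\leq e\leq2\sum\gamma_{\delta_i}$. For $a,b\geq3$ one has $\gamma_a+\gamma_b\leq\gamma_{a+b-3}+1\leq\gamma_{a+b}$. Hence $\sum\gamma_{\delta_i}\leq\gamma_{\delta-3}+1$, and $e\in[2,2\gamma_{\delta-2}+2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-plane}]
Proposition \ref{prop-exist}(i) shows that the listed ranks occur. Plane curves are connected, so Theorem \ref{th-curve} excludes all other ranks below $r_n$. It remains to bound the rank from above.

Suppose $\phi$ is zero-free and $\dim I_n\leq2$. Then $I_n\neq0$ and $I_{n-1}=0$. By Lemma \ref{lem-hilbert}, a nonconstant common factor of $I_n$ would have a real zero. So $I_n$ is spanned by two coprime forms. They generate the ideal of a scheme of degree $n^2$ without real points. By (F4), $N-2\leq n^2/2$, which is false.

If $\dim I_n=3$, the three Koszul relations show that $I_nR_n$ has codimension at least $\binom{2n+2}2-3N+3=\gamma_n$. For $n\geq4$ this exceeds one, so $\phi$ is not extreme by (F1). For $n=3$ we have $N-3=3n-2$.
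\end{proof}

\begin{example}
Let $n=10$. Under (A), the ranks that certify exactness in every dimension are precisely $[1,27]\cup[29,33]\cup\{37\}$. In two variables, the ranks of extreme rays are $1$, $28$, $34$, $35$ and $38,\ldots,62$.
\end{example}

\begin{example}
For $n=20$, the ranks that certify exactness under (A) in every dimension are
\[
[1,57]\cup[59,73]\cup\{77\}\cup[79,87]\cup\{94,95,99\}.
\]
For $n\geq28$ they are $[1,3n-3]$, the windows \eqref{windows}, and the six further values
\[
4n-3,\quad5n-6,\quad5n-5,\quad6n-10,\quad6n-9,\quad7n-15 .
\]
These six arise because the two intervals in Theorem \ref{th-all}(i) leave a hole exactly when $4\leq\delta\leq7$.
\end{example}

\section{The unconstrained and equality constrained cases}

\begin{proof}[Proof of Theorem \ref{th-opt}]
(i) Since $r\notin\cZ_{n,d}$, the kernel has a zero $z\in\PP^d(\R)$. Let $\tilde g_j$ be the homogenization of $g_j$. The kernel contains $\tilde g_jR_{n-\deg g_j}$, so $\tilde g_j(z)=0$. By (F1), for small $\varepsilon>0$ the functionals $\phi\pm\varepsilon\,\ev_z$ are psd, and they vanish on the multiples of the $\tilde g_j$.

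If $z_0=0$, both are feasible. Optimality of $\phi$ then forces the degree-$2n$ part of $f$ to vanish at $z$, contrary to (A). So $z=(1,\x)$ with $\x$ feasible for $\mathbf{P}$. The functional $(\phi-\varepsilon\,\ev_z)/(1-\varepsilon)$ is feasible for $\Q_n$, whence $\rho_n-\varepsilon f(\x)\geq(1-\varepsilon)\rho_n$. Therefore
\[
f(\x)\leq\rho_n\leq f^*\leq f(\x).
\]

Finally, let $r$ satisfy \eqref{windows}. Then $\delta n-2<r<(\delta+1)(n+2-\delta)-2\leq r_n$. The ranks that Theorem \ref{th-all}(i) attaches to a degree $\delta'$ lie in $[\delta'(n+3-\delta')-2,\ \delta'n-2]$. Both endpoints increase with $\delta'$ for $\delta'\leq(n+1)/2$. So $r\notin\cZ_n$.

(ii) Let $\phi$ be zero-free of rank $r$. The $2n$-th powers of linear forms span $R_{2n}$, so we can choose coordinates with $\phi(x_0^{2n})=1$. Let $F$ be the sum of the squares of a basis of the kernel, and let $f(\x)=F(1,\x)$. The form $F$ is positive definite, so (A) holds and $f^*>0$. Since $f$ is a sum of squares and $\phi(f)=0$, the functional $\phi$ is optimal and $\rho_n=0$.
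\end{proof}

\begin{remark}
Assumption (A) cannot be dropped. Take the problem in (ii) with $r=3n-2$, and add $t$ variables on which $f$ does not depend. Adding to $\phi$ the evaluations at the $t$ new coordinate points at infinity gives an optimal solution of rank $3n-2+t$, and still $\rho_n<f^*$. So without a condition at infinity, the range $[1,3n-3]$ in \cite{Las25} cannot be enlarged by any rank valid in all dimensions.
\end{remark}

\section{Conclusion}

Under (A), exactness is certified by about $\sqrt n$ windows of ranks, which are separated by the ranks of functionals carried by real curves of degree $3,4,5,\ldots$ The lists of certifying ranks and of ranks of extreme rays are complete in two variables, and for an unrestricted number of variables when $n\geq8$. We have not determined the complete lists for a fixed $d\geq3$, or the unrestricted lists from $r_n$ on when $n\leq7$. Relaxations with localizing matrices for inequality constraints are not covered.

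\appendix
\section{Proof of Theorem \ref{th-curve}}\label{app-curve}

\paragraph{Step 1: two equal differences.}
Let $\mu_j=\min(j+1,n+2-j)$. Then $1+\sum_{j=0}^{n-1}\mu_j=r_n$. Since $r<r_n$ and $\Delta_n\geq1$, there is a largest $k\leq n-1$ with $\Delta_k<\mu_k$. As $\Delta_k\leq k$, Lemma \ref{lem-wlp} and Macaulay's theorem give $\Delta_{k+1}\leq\Delta_k$.

If $k\leq n-2$, then $\Delta_{k+1}\geq\mu_{k+1}\geq\mu_k-1\geq\Delta_k$. If $k=n-1$, then $\Delta_k\leq2$, and Lemma \ref{lem-top} gives $\Delta_n\geq2$. In both cases
\[
\Delta_k=\Delta_{k+1}=:\delta,\qquad 2\leq\delta\leq\mu_k-1\leq\min\big(k,\tfrac{n+1}2\big).
\]
In particular $d\geq2$.

\paragraph{Step 2: the curve.}
Let $J$ be generated by $I_0,\ldots,I_k$, and let $\ell$ be a general linear form. The ring $R/(J+(\ell))$ has dimension $\delta$ in degree $k$ and at least $\Delta_{k+1}=\delta$ in degree $k+1$. By the theorems of Macaulay and Gotzmann, it has dimension $\delta$ in all degrees $\geq k$, and $J+(\ell)$ is $k$-regular. Lemma \ref{lem-wlp} gives $(J:\ell)_k=J_k$, so $J$ is $k$-regular.

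Thus $J$ is saturated in degrees $\geq k$. It is saturated in degrees $j<k$ as well, since $uR_{k-j}\subset I_k$ implies $u\in I_j$. So $J=\cI(C)$ for a one-dimensional scheme $C$ of degree $\delta$, and
\begin{equation}\label{reg}
\cI(C)\subset I,\quad \cI(C)_k=I_k,\quad R_j\to H^0(\cO_C(j))\text{ is onto and }H^1(\cO_C(j))=0\text{ for }j\geq k .
\end{equation}

\emph{$C$ has no isolated or embedded points.} Otherwise $\cO_C(k)$ has a nonzero section killed by the ideal of a closed point. By \eqref{reg} it is given by a form $u\in R_k\setminus I_k$. Let $z$ be a complex point over the closed point. Then $\phi(uw)=\mathrm{Re}(c\,w(z))$ for all $w\in R_{2n-k}$ and some constant $c$, and this functional is nonzero. If $z$ is real, taking $w\in I_nR_{n-k}$ shows that $z$ is a zero of $I_n$. If $z$ is not real, then $\phi(u^2q^2)=\mathrm{Re}(c\,u(z)q(z)^2)$ vanishes for all $q\in R_{n-k}$ by (F3), so $u\in I$ by (F2). Both are contradictions.

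\emph{$C$ is reduced with dense real points.} Project $C$ to $\PP^2$ by three general real linear forms, which generate a subring $R'$. As $C$ is pure, $J\cap R'=(\Phi)$ for a form $\Phi$ of degree at most $\delta$. Since $\delta\leq k$, $\Phi$ has least degree in $I\cap R'$, and Lemma \ref{lem-hilbert} applies.

Along a nonreduced component the tangent spaces of $C$ have dimension at least two. The general projection has rank two on them at general points, so $\Phi$ would have a multiple factor. Hence $C$ is generically reduced, and therefore reduced. The projection is then birational onto its image. Each factor of $\Phi$ changes sign, so each irreducible component of $C$ has infinitely many real points. In particular the components are geometrically irreducible.

\paragraph{Step 3: reduction to a connected curve.}
By \eqref{reg}, $\phi$ is a functional on $H^0(\cO_C(2n))$, and its bilinear form is defined on $H^0(\cO_C(n))$. Both spaces are direct sums over the connected components. So $\phi$ is a sum of psd functionals, one on each component, and the ranks add. Each summand satisfies \eqref{reg} for its own component, because sections extend by zero. In particular it is nonzero. Its kernel contains $I_n$, so it is zero-free. If $\phi$ is extreme, there is only one summand.

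From now on $C$ is connected, of degree $\delta\leq k$, with $\gamma=h^1(\cO_C)$. Let $W=I_n/\cI(C)_n\subset H^0(\cO_C(n))$. Then $\rank\phi=\delta n+1-\gamma-\dim W$, that is,
\begin{equation}\label{defect}
e=\gamma-1+\dim W .
\end{equation}
Let $T$ be a general hyperplane section of $C$, with Hilbert function $h_T$. The sequences $0\to\cO_C(j-1)\to\cO_C(j)\to\cO_T\to0$ give Castelnuovo's inequality
\begin{equation}\label{cast}
\gamma\leq\sum_{j\geq1}\big(\delta-h_T(j)\big).
\end{equation}
The function $h_T$ increases strictly until it reaches $\delta$, so $\gamma\leq\gamma_\delta$.

\paragraph{Step 4: lower bounds on $e$.}
Suppose $W$ is spanned by one section $G$, possibly zero. Then $G$ has no real zero on $C$, so it vanishes on no component. Its divisor $Z$ has degree $\delta n$ and no real point. By \eqref{reg}, $\cI(Z)_{2n}=\cI(C)_{2n}+GR_n$, on which $\phi$ vanishes. Now (F4) gives $\delta n-\gamma\leq\delta n/2$. This is impossible, because $2\gamma\leq2\gamma_\delta<\delta n$. Hence $\dim W\geq2$, and $e\geq\gamma+1$ by \eqref{defect}.

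If $\dim W=2$, then $W\cdot H^0(\cO_C(n))$ has dimension at most $2(\delta n+1-\gamma)-1$. Its codimension in $H^0(\cO_C(2n))$ is then at least $\gamma$. By (F1), an extreme $\phi$ with $\gamma\geq2$ must have $\dim W\geq3$. Together with (a), this proves (c).

\paragraph{Step 5: the upper bound on $e$.}
We first remove nonreal zeros. Suppose $W$ has a nonreal zero $z\in C$. The functional $\mathrm{Re}\,\ev_z$ is indefinite and kills $I_nR_n$. So for some $t>0$ the functional $\phi'=\phi-t\,\mathrm{Re}\,\ev_z$ is psd with a strictly larger kernel. It still vanishes on $\cI(C)_{2n}$.

Its ideal is unchanged in degree $k$. Indeed, if $u\in R_k$ lies in the ideal of $\phi'$, then $\phi(u^2q^2)=t\,\mathrm{Re}(u(z)^2q(z)^2)$ for $q\in R_{n-k}$. Hence $u\in I$ by (F3) and (F2). After finitely many such steps we obtain $\phi'$ satisfying \eqref{reg}, with $\rank\phi'\leq\rank\phi$, whose kernel has no complex zero on $C$.

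Work over $\mathbb C$, and choose $G_0,G_1$ in that kernel without common zeros on $C$. The Koszul sequence
\[
0\to\cO_C\to\cO_C(n)^2\to\cO_C(2n)\to0
\]
identifies the quotient of $H^0(\cO_C(2n))$ by the multiples of $G_0,G_1$ with $H^1(\cO_C)$. The class of $w$ is the \v Cech cocycle $w/(G_0G_1)$. By duality on reduced curves \cite[\S5.2]{Con}, $\phi'$ corresponds to a section $\eta$ of the dualizing sheaf.

Replace $G_0$ by a general $G_0+tG_1$, which does not change $\eta$. The divisor $Z$ of $G_0$ now consists of $\delta n$ distinct smooth points and avoids the isolated zeros of $\eta$. Up to a global sign,
\begin{equation}\label{residue}
\phi'(w)=\sum_{z\in Z}\Res_z\frac{w\,\eta}{G_0G_1}.
\end{equation}

The differential $\eta$ vanishes identically on no irreducible component $Y$. To see this, take a form of degree $k$ that vanishes on the other components and not on $Y$. One is obtained from a general cone over those components, since their degree is less than $k$. If $\eta$ vanished on $Y$, then by \eqref{residue} this form would lie in the ideal of $\phi'$, contrary to \eqref{reg}.

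So \eqref{residue} is a combination of $\delta n$ evaluations with nonzero weights, and it defines a nondegenerate bilinear form on $\mathbb C^Z$. The forms of degree $n$ restrict to a subspace of $\mathbb C^Z$ of dimension $h^0(\cO_C(n))-1=\delta n-\gamma$. Restricting a bilinear form to a subspace of codimension $\gamma$ lowers its rank by at most $2\gamma$. Hence $\rank\phi\geq\rank\phi'\geq\delta n-2\gamma$, which completes (a).

\paragraph{Step 6: the genus.}
A planar $C$ has $\gamma=\gamma_\delta$, and $\gamma\geq1$ gives $\delta\geq3$. Let $C$ be nonplanar, and let $T$ be cut out by $\ell$. For every linear form $y$, the residue theorem gives $\sum_{z\in T}\Res_z(y\eta/\ell)=0$. As $\eta$ is nonzero at each point of $T$,
\begin{equation}\label{cb}
\text{no linear form vanishes at exactly $\delta-1$ points of $T$.}
\end{equation}
Since $h^0(\cO_C)=1$, a linear form vanishing on $T$ agrees on $C$ with a multiple of $\ell$. So $h_T(1)\geq3$, and \eqref{cb} gives $\delta\geq4$.

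Suppose $\delta\geq5$ and $h_T(2)=4$. Then $h_T(1)=3$, so $T$ spans a plane. Any five of its points impose dependent conditions on conics, so four of them are collinear. Fix a line containing four points of $T$. Three points on it and two points off it would contain no four collinear points. So exactly one point of $T$ is off the line, contrary to \eqref{cb}.

Therefore $h_T(j)\geq\min(\delta,j+3)$ for $j\geq2$, and \eqref{cast} gives
\[
\gamma\leq(\delta-3)+\tfrac12(\delta-4)(\delta-5)=\gamma_{\delta-2}+1 .
\]
This proves (b). \qed

\section{Proof of Proposition \ref{prop-exist}}\label{app-exist}

A finite set $D\subset\PP^d(\R)$ is a \emph{circuit} if the functionals $\ev_z$ on $R_n$, $z\in D$, satisfy a unique relation $\sum c_z\ev_z=0$ up to scale, and all $c_z\neq0$. For a finite set $E$ we consider two properties:
\[
\text{(P1)}\quad\cI(E)_n\text{ has finitely many zeros};\qquad\qquad\text{(P2)}\quad\cI(E)_nR_n=\cI(E)_{2n}.
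\]
The first lemma is a version of the construction in \cite{Ble12}.

\begin{lemma}\label{lem-circuit}
If a circuit $D$ has (P1), then $|D|-2\in\cZ_{n,d}$. If it also has (P2), then $|D|-2\in\cE_{n,d}$.
\end{lemma}
\begin{proof}
Fix $o\in D$. The forms $G\in R_n$ with $c_zG(z)>0$ for all $z\in D\setminus\{o\}$ form a nonempty open set. Choose one that is nonzero at every zero of $\cI(D)_n$, and put $\phi=\sum_z(c_z/G(z))\,\ev_z$. For $u\in R_n$, the relations $\sum c_zu(z)=\sum c_zG(z)=0$ give
\[
\phi(u^2)=\sum_{z\neq o}c_zG(z)\Big(\frac{u(z)}{G(z)}-\frac{u(o)}{G(o)}\Big)^2 .
\]
So $\phi$ is psd with kernel $\cI(D)_n+\R G$. It is zero-free of rank $|D|-2$, which is at least $n$ because any $n+1$ points impose independent conditions on $R_n$.

Under (P2), a functional $\psi$ as in (F1) vanishes on $\cI(D)_{2n}$, so $\psi=\sum a_z\ev_z$. It also vanishes on $GR_n$, so $(a_zG(z))_z$ is proportional to $(c_z)_z$. Thus $\psi\in\R\phi$.
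\end{proof}

\subsection*{Circuits on plane curves}

Let $3\leq\delta\leq n$, $\gamma=\gamma_\delta$ and $\nu=n+3-\delta$. Put $\iota=\binom{\delta-1-\nu}2$ if $\nu\leq\delta-3$, and $\iota=0$ otherwise. Call $b\in[0,\gamma]$ \emph{admissible} if $\iota=0$ or $b>\iota$. For $\delta\leq(n+3)/2$ every $b\in[0,\gamma]$ is admissible.

\begin{lemma}\label{lem-planecirc}
For each admissible $b$ there is a circuit $D\subset\PP^2(\R)$ with $|D|-2=\delta n-2\gamma+b$ and the following properties.
\begin{itemize}
\item[(a)] If $b\leq\gamma-1$, then $D$ has (P1). If $b\leq\gamma-2$ or $(\delta,b)=(3,0)$, it also has (P2).
\item[(b)] If $4\leq\delta\leq(n+1)/2$ and $b=\gamma-1$, then $D\setminus S$ has (P1) and (P2) for some pair $S\subset D$.
\item[(c)] If $(\delta,b)=(3,1)$, then $D\setminus S$ has (P1) for each pair $S\subset D$, and has (P1) and (P2) for each triple $S\subset D$.
\end{itemize}
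\end{lemma}
\begin{proof}
Perturb a union of $\delta$ real lines to get a smooth real curve $C$ that meets some line in $\delta$ distinct real points. Let $H$ be the class of a line and $K=(\delta-3)H$ the canonical class. Then $\nu$ nearby lines cut out a divisor $D_0\sim\nu H=nH-K$ of distinct real points, with $h^1(D_0)=\iota$.

Let $B$ consist of $b$ general real points of $C$. Then $h^0(B)=1$. By admissibility, $h^1(D_0+B)=0$ and $h^1(D_0+B-z)=0$ for $z\in B$. So no point of $B$ is a base point of $|D_0+B|$. A general real divisor $D$ in this system close to $D_0+B$ consists of distinct real points outside $B$. Their number is $\delta\nu+b=\delta n-2\gamma+2+b$.

The map $R_n\to H^0(nH)$ is onto and $h^1(nH)=0$. So for $S\subset D$, the number of independent relations on $D\setminus S$ is $h^1(nH-D+S)=h^0(B-S)$. This is one for $S=\emptyset$ and zero otherwise. Hence $D$ is a circuit.

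Put $M=K-B+S$. Modulo the equation of $C$, the spaces $\cI(D\setminus S)_n$ and $\cI(D\setminus S)_{2n}$ are $H^0(M)$ and $H^0(M+nH)$. By Riemann--Roch, $h^0(M)=\gamma-b$ for $S=\emptyset$, and $h^0(M)=\gamma-b+|S|-1$ otherwise. Since $C$ is irreducible, (P1) holds when $h^0(M)\geq1$. This gives all the claims about (P1).

Property (P2) holds if $M$ is trivial. It also holds if $M$ is base-point free and $h^1(D-S)=0$, by the Koszul sequence
\[
0\to\cO_C(D-S)\to\cO_C(nH)^2\to\cO_C(M+nH)\to0
\]
of a base-point free pencil. We check this in each case.

(a) Here $S=\emptyset$ and $h^1(D)=0$. For $(\delta,b)=(3,0)$, $M$ is trivial. For $\delta\geq4$ the curve is not hyperelliptic. By the general position theorem \cite[Ch.~III]{ACGH}, $B$ lies in a reduced canonical divisor any $\gamma-1$ points of which impose independent conditions on $|K|$. A base point of $|K-B|$ would be a further point of this divisor that is dependent on $B$. As $b+1\leq\gamma-1$, there is none.

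(b) Here $\deg D\geq\delta(\delta+2)\geq2\gamma+1$. So $h^1(D-S)=0$ and $D$ is very ample. By moving $D$ slightly we can therefore make a pair $S=\{p,q\}\subset D$ general. Let $B'$ be the unique divisor in $|K-B|$. A base point $z$ of $M$ lies in $B'+p+q$, and by Riemann--Roch it satisfies $h^0(B+z-p-q)>0$. This fails for $z\in S$, because $h^0(B-p)=h^0(B-q)=0$. It fails for $z\in B'$, because $h^0(B+z)\leq2$ and $p,q$ are general.

(c) For a triple $S$, the divisor $M$ has degree two on a curve of genus one, and $\deg(D-S)>0$.
\end{proof}

\subsection*{Attaching a rational curve}

\begin{lemma}\label{lem-glue}
Let $D\subset\PP^2(\R)$ be a circuit, let $S\subset D$ consist of $s\in\{2,3\}$ linearly independent points, and let $j\geq s$. There is a circuit $D^*\subset\PP^{j+3-s}(\R)$ with $|D^*|=|D|+jn+2-2s$ that inherits each of (P1) and (P2) from $D\setminus S$. If $s=2$, then $D\setminus S$ inherits each of them from $D$.
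\end{lemma}
\begin{proof}
Choose distinct reals $\tau_p$, $p\in S$. Let $\sigma(t)=\prod_p(t-\tau_p)$, and let $\lambda_p$ be the Lagrange polynomials of degree $s-1$ for these nodes. With new basis vectors $\mathbf e_0,\ldots,\mathbf e_{j-s}$, put
\[
\Gamma(t)=\sum_{p\in S}\lambda_p(t)\,p+\sigma(t)\sum_{i=0}^{j-s}t^i\,\mathbf e_i .
\]
This parametrizes a rational normal curve $\Gamma$ of degree $j$ meeting the plane exactly in $S$. Let $Y=\PP^2\cup\Gamma$. For $l\geq1$, the forms of degree $l$ restrict on $Y$ to exactly the pairs $(u,P)$, where $u$ is a ternary form of degree $l$, $P$ is a polynomial of degree at most $jl$, and $P(\tau_p)=u(p)$ for $p\in S$. The sequence
\[
0\to\cO_{\PP^1}(jl-s)\to\cO_Y(l)\to\cO_{\PP^2}(l)\to0
\]
gives $H^1(\cO_Y(1))=H^2(\cO_Y)=0$. So $\cI(Y)$ is $3$-regular, and it is generated in degrees at most $3\leq n$.

Choose a polynomial $\Pi$ of degree $jn+2-s$ with simple real roots and
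\[
\Pi(\tau_p)=-\frac1{c_p\,\sigma'(\tau_p)}\qquad(p\in S).
\]
For instance, take $\Pi=\Pi_0\cdot(\kappa\sigma+q)$. Here $\Pi_0$ has $jn+2-2s$ simple real roots away from the $\tau_p$, the polynomial $q$ of degree less than $s$ supplies the required values, and $\kappa$ is large. Let $D^*$ consist of $D\setminus S$ and the points $\Gamma(t)$ with $\Pi(t)=0$.

On polynomials of degree at most $jn$, the $jn+2$ roots of $\sigma\Pi$ satisfy the unique relation $\sum_tP(t)/(\sigma\Pi)'(t)=0$. Its coefficient at $\tau_p$ is $-c_p$. Adding the relation of $D$ gives a relation on $D^*$ with no zero coefficient. Now test any relation on $D^*$ against the pairs $(0,P)$. Its part on $\Gamma$ extends to a relation on the roots of $\sigma\Pi$, so that part is a multiple of ours. Subtracting leaves a relation on $D\setminus S$, which must be zero. Thus $D^*$ is a circuit.

Modulo $\cI(Y)$, the space $\cI(D^*)_n$ consists of the pairs $(u,\Pi Q)$ with $u\in\cI(D\setminus S)_n$ and $\deg Q\leq s-2$ that satisfy
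\[
Q(\tau_p)/\sigma'(\tau_p)=-c_p\,u(p)\qquad(p\in S).
\]
As $Q$ varies, the left sides range over all vectors in $\R^S$ with sum zero. So do the right sides as $u$ varies, because $D$ is a circuit. Hence every $u$ and every $Q$ occurs in such a pair. This transfers (P1).

For (P2), take an element of $\cI(D^*)_{2n}$. By (P2) for $D\setminus S$, we can subtract an element of $\cI(D^*)_nR_n$ to make it vanish on the plane. It then restricts to $(0,\sigma\Pi P)$ with $\deg P\leq jn-2$. This is a sum of products $(u,\Pi Q)(0,\sigma Q')$ with $\deg Q\leq s-2$ and $\deg Q'\leq jn-s$. What remains lies in $\cI(Y)_{2n}=\cI(Y)_nR_n$.

Finally let $s=2$. Property (P1) passes to subsets. Some $u\in\cI(D\setminus S)_n$ is nonzero at both points of $S$. So $\cI(D\setminus S)_{2n}=uR_n+\cI(D)_{2n}$, and (P2) passes to $D\setminus S$ as well.
\end{proof}

\subsection*{End of the proof}

Throughout, Lemma \ref{lem-circuit} converts circuits into ranks.

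(i) The first two claims follow from Lemma \ref{lem-planecirc}(a) with $b=2\gamma_\delta-e$. Put $U_\delta=\delta n-\gamma_\delta-2$ and $\delta_0=\lfloor(n+3)/2\rfloor$. Since $\delta_0n-2\gamma_{\delta_0}=r_n$, we get $[r_n,U_{\delta_0}]\subset\cE_{n,2}$.

Let $\delta_0<\delta\leq n$. The ranks in $[U_{\delta-1}+1,U_\delta]$ correspond to $b\in[\gamma_\delta-\nu,\gamma_\delta-2]$. These $b$ are nonnegative, because $\nu\leq\delta-1\leq\gamma_\delta$. They are admissible, because $\iota>0$ implies $\gamma_\delta-\iota\geq\delta-2>\nu$. As $U_n=N-4$, this gives $[r_n,N-4]\subset\cE_{n,2}$. Taking $\delta=n$ and $b=\gamma_n-1$ gives $N-3\in\cZ_{n,2}$.

(ii) We apply Lemma \ref{lem-glue} to four kinds of circuits.
\begin{itemize}
\item Take $n+2$ collinear points, $s=2$ and $j=\delta-1$. The set $D\setminus S$ is a complete intersection of type $(1,n)$, so it has (P1) and (P2). This gives an extreme ray with $e=2$.
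\item For $3\leq\delta'\leq\delta-2$, take the circuits of Lemma \ref{lem-planecirc}(a),(b) in degree $\delta'$ with $b\leq\gamma_{\delta'}-1$, and $s=2$, $j=\delta-\delta'$. They give extreme rays for all $e\in[\gamma_{\delta'}+3,\,2\gamma_{\delta'}+2]$. These intervals are $\{4\},[6,8],[9,14],\ldots$ Since $\gamma_{\delta'+1}\leq2\gamma_{\delta'}$ for $\delta'\geq4$, they cover $[4,2\gamma_{\delta-2}+2]\setminus\{5\}$.
\item The value $e=5$ is needed only for $\delta\geq6$. Use Lemma \ref{lem-planecirc}(c) with a noncollinear triple and $j=\delta-3$. This gives an extreme ray of rank $(3n-1)+jn-4=\delta n-5$.
\item The value $e=3$ is needed only for $\delta\geq5$. Use Lemma \ref{lem-planecirc}(c) with a pair and $j=\delta-3$. This gives a zero-free functional of rank $\delta n-3$.
\end{itemize}

(iii) By the proof of (i), each $r\in[r_n,N-4]$ comes from a planar circuit with (P1) and (P2). By Lemma \ref{lem-glue} with $s=2$, we get $r+jn-2\in\cE_n$ for all $j\geq2$. The interval has $N-3-r_n$ elements. This number is $14$ for $n=8$ and at least $(n^2-9)/4$ in general, so it is at least $2n-2$ for $n\geq8$. The interval and its translates therefore cover all integers $r\geq r_n$. \qed

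\end{document}
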